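\documentclass{amsart}
\usepackage{amsfonts,amssymb}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title[A uniform in kernel law]{An exact uniform in kernel law for rank-based estimators of smooth bivariate copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The confidence bands of Ba, Seck and Lo rest on a bound of order $\sqrt{h\log(1/h)}$ for the random effect of smoothing, over a class in which the kernel is composed with an arbitrary monotone map. We determine this effect exactly, in probability, for the empirical copula process of a bivariate copula with Lipschitz gradient. Its supremum over all nonnegative kernels of width at most $h$, in an $L^2$ sense, is equivalent to $2/\sqrt n+3^{3/4}\sqrt{h\log(1/h)}$, uniformly in $0<h\le b_n\to0$. Over symmetric kernels it is equivalent to $1/\sqrt n+2\sqrt{h\log(1/h)}$. The constants $3^{3/4}$ and $2$ are the same for all such copulas, and exceed the value $\sqrt2$ obtained for one compactly supported kernel. Signed kernels of total variation arbitrarily close to one violate the rate.
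\end{abstract}

\maketitle

\section{Introduction}

Let $(X,Y)$ be a random vector with continuous margins $F$ and $G$. Its copula $C$ is the distribution function of $(U,V)=(F(X),G(Y))$. From independent copies $(X_i,Y_i)$, $1\le i\le n$, with empirical margins $F_n,G_n$, we form the empirical copula and its process,
$$
C_n(u,v)=\frac1n\sum_{i=1}^n\mathbb{I}\{F_n(X_i)\le u,\ G_n(Y_i)\le v\},\qquad \CC_n=\sqrt n\,(C_n-C).
$$
Confidence bands for $C$ are often centred at a smoothed version of $C_n$. We ask how much smoothing can change $\CC_n$ when both the bandwidth and the shape of the kernel may depend on the data and on the location.

The empirical copula is due to Deheuvels \cite{De}. Chen and Huang \cite{CH} introduced a local linear kernel estimator of $C$. Segers, Sibuya and Tsukahara \cite{SST} averaged $C_n$ against general probability measures, and Kojadinovic and Yi \cite{KY} let these measures depend on the sample. For centred smoothing measures with standard deviation $O(h)$, in a polynomial range of $h$, Kojadinovic \cite[Lemma 3.2]{Ko} bounded the change in the linearized process by $h^{2/5}$, up to logarithms. His bound is almost sure, and it allows the second derivatives of $C$ to explode at the boundary.

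For ordinary empirical processes, exact laws of order $\sqrt{h\log(1/h)}$ go back to Stute \cite{St}. Deheuvels and Mason \cite{DM} built confidence bands from such laws, and Einmahl and Mason \cite{EM} obtained rates that are uniform in the bandwidth. Mason \cite{Ma} and Varron \cite{Va} found exact limits for classes of kernels with polynomial covering numbers. Uniformity in the kernel then costs nothing: the constant of the class is the largest constant of its members. These laws change form at $h\asymp(\log n)/n$; see Mason, Shorack and Wellner \cite{MSW}.

Ba, Seck and Lo \cite{BSL} brought these methods to the estimator of Chen and Huang. Their key step, \cite[Proposition 1]{BSL}, is a bound of order $\{h(|\log h|\vee\log\log n)\}^{1/2}$ for $h\ge c(\log n)/n$, with an unspecified constant $A(c)$. To absorb the estimation of the margins, they work with a class $\mathcal G$ whose members, for $h\le u,v\le1-h$, are
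\begin{equation}\label{class}
(s,t)\mapsto K\Big(\frac{u-\zeta_1(s)}h\Big)K\Big(\frac{v-\zeta_2(t)}h\Big)-\mathbb{I}\{s\le u,\ t\le v\}.
\end{equation}
Here $K$ is the integral of a symmetric density on $[-1,1]$, and $\zeta_1,\zeta_2$ are arbitrary nondecreasing maps of $[0,1]$ into itself.

This class is our starting point. Taking $\zeta_1=u-hK^{-1}(\phi)$ turns the first factor into any nonincreasing $\phi:[0,1]\to[0,1]$. So $\mathcal G$ contains every nonnegative product kernel. In particular it does not have the polynomial covering numbers asserted in \cite{BSL}, and $h$ restricts its members only once one imposes the condition (G.ii) of that paper, that their second moments be $O(h)$. It is not clear that the rate holds for so large a class.

We show that, for copulas with Lipschitz gradient, the rate holds in probability but the classical constant does not. The constant $\sqrt2$ becomes $2$ for symmetric kernels and $3^{3/4}$ for all nonnegative kernels. The lower bounds come from kernels that collect noise from all scales between $h$ and $1$. We also find the exact range of the rate, which ends at $h\asymp1/(n\log n)$, well below $(\log n)/n$.

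Section 2 states the results and applies them to the local linear estimator and to the usual parametric families. Section 3 derives them from a lemma and three propositions, which are proved in the appendices.

\section{Main results and applications}

\subsection{Results}

A \emph{kernel} at $(u,v)\in[0,1]^2$ is the law $\pi$ of a random vector $(S,T)$ with $(u+S,v+T)\in[0,1]^2$. We write $\bE$ and $\bP$ for integration against $\pi$, the sample being fixed. The smoothed estimator $\hat C_n^\pi(u,v)=\bE\, C_n(u+S,v+T)$ satisfies
$$
\sqrt n(\hat C_n^\pi-C)(u,v)=\CC_n(u,v)+\sqrt n\,\{\bE\, C(u+S,v+T)-C(u,v)\}+\Delta_n(u,v,\pi).
$$
The middle term is the smoothing bias. The random effect of smoothing is
$$
\Delta_n(u,v,\pi)=\bE\,\CC_n(u+S,v+T)-\CC_n(u,v).
$$
In \cite{BSL} the comparison is with the empirical process of the unobserved $(U_i,V_i)$. That process differs from $\CC_n$ by a term of order one (see \cite{Se}), so $\CC_n$ must be used when the margins are estimated by ranks.

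We measure the \emph{width} of a margin of $\pi$ by
$$
\rho(S)=\int_0^\infty\{\bP(S>x)^2+\bP(S<-x)^2\}\,dx .
$$
This is the squared $L^2$ distance between $s\mapsto\bP(u+S\ge s)$ and the indicator of $[0,u]$. It scales like a bandwidth, since $\rho(hS)=h\rho(S)$. If $S,T$ are independent with widths at most $h$, the corresponding function \eqref{class} has second moment at most $4h$, as (G.ii) requires.

For $m\in\{1,2\}$ and $0<\tau\le1$, let $\cK_{m,\tau}(h)$ be the set of triples $(u,v,\pi)$ with
$$
\rho(S)\le h,\qquad\rho(T)\le h,\qquad W:=\max(|S|,|T|)\le h^{1-\tau},
$$
where for $m=1$ we also require that $(S,T)$ and $(-S,-T)$ have the same law. For $\tau=1$ the condition on $W$ is void. Put
$$
\Omega_n(h)=\sup_{\cK_{m,\tau}(h)}|\Delta_n(u,v,\pi)|,\qquad
\gamma(\kappa)=\min_{z>1}\frac{z^2\{2+\kappa(z-1)\}}{z^2-1}\quad(\kappa>0).
$$
The supremum is measurable, being a function of the ranks. The function $\gamma$ is strictly increasing, and
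$$
\gamma(0+)=2,\qquad\gamma(1)=4,\qquad\gamma(2)=3\sqrt3,
$$
the last two minima being attained at $z=2$ and $z=\sqrt3$. We assume:

\medskip
\noindent$(A)$\quad The partial derivatives $C_1=\partial C/\partial u$ and $C_2=\partial C/\partial v$ are Lipschitz on $[0,1]^2$.
\medskip

This holds under the hypothesis of bounded second derivatives used for the bands of \cite{BSL}. Call $(u_0,v_0)\in(0,1)^2$ a \emph{central point} if $C_1=C_2=1/2$ there. Under $(A)$ such a point exists by the Poincar\'e--Miranda theorem, because $C_1(u,0)=C_2(0,v)=0$ and $C_1(u,1)=C_2(1,v)=1$.

\begin{theorem}\label{t1}
Assume $(A)$, and fix $m\in\{1,2\}$ and $0<\tau\le1$. For every positive sequence $b_n\to0$,
\begin{equation}\label{main}
\sup_{0<h\le b_n}\left|\frac{\Omega_n(h)}{m/\sqrt n+\sqrt{\gamma(m\tau)\,h\log(1/h)}}-1\right|\stackrel{\PP}{\longrightarrow}0 .
\end{equation}
This remains true if $\Omega_n(h)$ is restricted to product kernels and to points $(u,v)$ in a fixed neighbourhood of a central point.
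\end{theorem}

\begin{remark}
Take $m=2$, $\tau=1$ and $1/\log n\le b_n\to0$. For every $c>0$, the supremum of $\Omega_n(h)/\sqrt{h\log(1/h)}$ over $c(\log n)/n\le h\le b_n$ tends in probability to $3^{3/4}$. The lower bound comes from functions of the form \eqref{class}, so neither the rate nor this constant can be improved for that class. Over $c/(n\log n)\le h\le b_n$ the limit is $3^{3/4}+2/\sqrt c$. The ratio diverges when $nh\log n\to0$.
\end{remark}

Nonnegativity of the kernels cannot be weakened to a bound on their total variation. For signed measures of mass one, define $\rho$ and $\Delta_n$ by the same formulas.

\begin{theorem}\label{t2}
Assume $(A)$. Let $0<\eps<1$ and $1/n\le h_n\to0$. There is $c>0$ such that, with probability tending to one, some signed product kernel at a central point has mass one, total variation at most $1+\eps$, widths at most $h_n$, and $\Delta_n\ge c\,h_n^{1/4}$.
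\end{theorem}

\subsection{Applications}

\subsubsection{The local linear estimator}
Let $w$ be a bounded symmetric density on $[-1,1]$ with distribution function $K$, and put $\rho_w=2\int_0^1(1-K)^2$. With $a_j=\int_{(u-1)/h}^{u/h}s^jw(s)\,ds$, its local linear version is
$$
w_{u,h}(s)=\frac{w(s)(a_2-a_1s)}{a_0a_2-a_1^2}\,\mathbb{I}\{0<u-hs<1\}.
$$
When the pseudo-observations are normalized ranks, the estimator of \cite{CH} is
$$
\hat C^{(LL)}_{n,h}(u,v)=\iint C_n(u-hs,v-ht)\,w_{u,h}(s)\,w_{v,h}(t)\,ds\,dt .
$$

\begin{theorem}\label{t3}
Assume $(A)$. If $b_n'\le n^{-1/2}\le b_n\to0$ and $nb_n'\log n\to\infty$, then
$$
\sup_{b_n'\le h\le b_n}\ \sup_{[0,1]^2}\frac{\big|\sqrt n\,(\hat C^{(LL)}_{n,h}-\EE\hat C^{(LL)}_{n,h})-\CC_n\big|}{\sqrt{h\log(1/h)}}\stackrel{\PP}{\longrightarrow}\sqrt{2\rho_w}.
$$
\end{theorem}

Away from the boundary this kernel has width $\rho_wh$. On the scale of Theorem \ref{t1} its constant is therefore $\sqrt2$. For $b_n'=c(\log n)/n$ the limit does not depend on $c$. For the Epanechnikov kernel it equals $\sqrt{33/140}$.

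\subsubsection{Copulas with unbounded second derivatives}
The Frank family satisfies $(A)$. The Clayton and Gumbel families, also used in \cite{BSL}, are covered by an interior version of Theorem \ref{t1}.

\begin{corollary}\label{c1}
Let $C$ be twice continuously differentiable on $(0,1)^2$. Let $D\subset(0,1)^2$ be compact, with a central point in its interior. Then \eqref{main} holds when $\Omega_n(h)$ is restricted to $(u,v)\in D$.
\end{corollary}

If such a copula is exchangeable, it has a central point, by the mean value theorem for $u\mapsto C(u,u)$.

\subsection{Concluding remarks}
As $\tau$ and $m$ vary, the constant in Theorem \ref{t1} takes every value in $(\sqrt2,3^{3/4}]$. It depends only on the range of scales that a kernel may use and on whether its two sides may differ.

The results concern the remainder $\Delta_n$, and not the first-order width of a band. They hold in probability, which is the mode of convergence used for the bands of \cite{BSL,DM}. Passing to a subsequence gives the same lower bounds for almost sure upper limits. We do not prove almost sure upper bounds.

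\section{Proofs}

We first reduce $\Delta_n$ to two weighted sums of conditionally independent variables. We then state sharp bounds for such sums, and deduce the theorems. Write $\gamma=\gamma(m\tau)$, $Z=n(C_n-C)$ and
$$
L=\log(1/h),\qquad a=\exp(-L^{1/4}),\qquad r=\lceil nh/L\rceil,\qquad N=n/r .
$$
Unless stated otherwise, $nhL^2\ge1$, and limits are taken as $h\to0$, uniformly in such $n$. Then $L^{-2}\le Nh\le L$, so that $N=e^{(1+o(1))L}$. An event is called \emph{likely} if its complement has probability $O(L^{-2})$. Constants in $O(\cdot)$ and $\lesssim$ depend only on $C$ and on parameters that have been fixed.

Let $U_{(k)}$ and $V_{(k)}$ be the order statistics, with $U_{(0)}=V_{(0)}=0$. Let $V_{[k]}$ be the value paired with $U_{(k)}$, and put $\hat t=V_{(\lfloor nt\rfloor)}$. Define
$$
\xi_k(y)=\mathbb{I}\{V_{[k]}\le y\}-C_1(U_{(k)},y)\qquad(1\le k\le n),
$$
and $\xi_k=0$ for all other $k\in\mathbb Z$. Given the $U_i$, the $V_{[k]}$ are independent with distribution functions $C_1(U_{(k)},\cdot)$; see \cite{Bh}. Set
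$$
M(i,y)=\sum_{k\le i}\xi_k(y),\qquad\eta_j(y)=\frac2{\sqrt r}\{M(rj,y)-M(rj-r,y)\}.
$$
By Hoeffding's lemma, conditionally on the $U_i$,
\begin{equation}\label{subg}
\EE\exp(\lambda\eta_j(y))\le\exp(\lambda^2/2),\qquad\lambda\in\mathbb R .
\end{equation}
A tilde denotes the same object with the two coordinates exchanged. Every statement below has such a counterpart.

\begin{lemma}\label{l1}
Assume $(A)$. For all $i$, all $k\ge1$ and all $x>0$,
\begin{equation}\label{maxi}
\PP\Big(\max_{1\le l\le k}\sup_y|M(i+l,y)-M(i,y)|>x\sqrt k\Big)\le4e^{-x^2/8}.
\end{equation}
It is likely that the following hold for all values of the variables:
\begin{gather}
|U_{(k)}-k/n|\le L^{1/4}/\sqrt n,\label{dkw}\\
Z(s,t)-Z(u,t)=M(\lfloor ns\rfloor,\hat t)-M(\lfloor nu\rfloor,\hat t)+O(1+L^{1/4}\sqrt n\,|s-u|),\label{strip}\\
|M(i+k,y)-M(i,y)|\lesssim\sqrt{k\log(Ln/k)}\qquad(1\le k\le n).\label{mod}
\end{gather}
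It is also likely that, whenever $i$ and $k\ge0$ are multiples of $r$ and $|y-y'|\le3a$,
\begin{equation}\label{rect}
\Big|\sum_{i<l\le i+k}\{\xi_l(y')-\xi_l(y)\}\Big|\lesssim\min(k,L^{3/4})+a^{1/4}\sqrt{kL}.
\end{equation}
\end{lemma}

Note that $L^{1/4}/\sqrt n=o(a)$, and that \eqref{mod} implies
\begin{equation}\label{mod2}
|\eta_{j+1}(y)+\dots+\eta_{j+k}(y)|\lesssim\sqrt{kL}\qquad\text{for all }j,k,y.
\end{equation}

A \emph{weight of range $P$} is a pair $g=(\alpha,\beta)$ of nonnegative nonincreasing sequences, indexed by $k\ge1$ and vanishing for $k>P$. For $m=1$ we require $\alpha=\beta$. For a sequence $\mathbf x=(x_j)_{j\in\mathbb Z}$ put
$$
\cL_i(\mathbf x,g)=\sum_{k\ge1}(\alpha_kx_{i+k}-\beta_kx_{i+1-k}),\qquad\|g\|^2=\sum_{k\ge1}(\alpha_k^2+\beta_k^2).
$$
When summing by parts we use that, for nonnegative nonincreasing $f$,
\begin{equation}\label{abel}
\sum_{k\le p}(f_k-f_{k+1})\sqrt k\le\sum_{k\le p}\frac{f_k}{\sqrt k}\le\Big((1+\log p)\sum_kf_k^2\Big)^{1/2}.
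\end{equation}
To a triple in $\cK_{m,\tau}(h)$ we attach the weight $g$ given by
$$
\alpha_k=\bP(NS\ge k,\ W\le a),\qquad\beta_k=\bP(NS\le-k,\ W\le a),
$$
and the weight $\tilde g$ defined from $T$ in the same way. Both have range $Nh^{1-\tau}$. Comparing sums with integrals gives $\|g\|^2\le N\rho(S)$ and $\|\tilde g\|^2\le N\rho(T)$.

\begin{proposition}\label{p1}
Assume $(A)$. It is likely that, for all $(u,v,\pi)\in\cK_{2,1}(h)$ and all $x,y\in[0,1]$ with $|x-u|\le a$ and $|y-v|\le a$,
$$
\sqrt n\,\Delta_n(u,v,\pi)=J+\frac{\sqrt r}2\big\{\cL_{\lfloor Nu\rfloor}(\eta(y),g)+\cL_{\lfloor Nv\rfloor}(\tilde\eta(x),\tilde g)\big\}+O(\sqrt{nh}\,L^{3/8}),
$$
where $J=\bE[Z(u+S,v+T)-Z(u,v);\ W\le1/(n\sqrt L)]$.
\end{proposition}

\begin{proposition}\label{p2}
Assume $(A)$. Let $P=e^{(\tau+o(1))L}$ and $\eps>0$. It is likely that
$$
|\cL_i(\eta(y),g)|\le(\sqrt\gamma+\eps)\sqrt L\,\|g\|
$$
for all $0\le i\le N$, all $y\in a\mathbb Z\cap[0,1]$ and all weights $g$ of range $P$.
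\end{proposition}

\begin{proposition}\label{p3}
Let $\zeta=(\zeta_j)$ be independent standard normal variables. Let $I$ be an interval of $e^{(1+o(1))L}$ integers, $P=e^{(\tau+o(1))L}$ and $\eps>0$. It is likely that there are $i\in I$ and a weight $g$ of range $P$ with
$$
\|g\|\le1,\qquad\max(\alpha_1,\beta_1)\le L^{-2},\qquad\cL_i(\zeta,g)\ge(\sqrt\gamma-\eps)\sqrt L .
$$
\end{proposition}

We also use the following case of Sakhanenko's theorem \cite{Sa}. Any sequence of at most $n$ independent centred variables bounded by $1$ can be coupled with independent centred normal variables of the same variances, so that the largest difference $\delta$ between their partial sums satisfies $\EE e^{c_0\delta}\le1+n$. Here $c_0>0$ is absolute. Thus $\delta\lesssim\log n$ outside an event of probability $n^{-3}$. For sums of consecutive $\eta_j(y)$, with $y$ fixed, the coupling error is then
\begin{equation}\label{sak}
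O(r^{-1/2}\log n)=O\big(r^{-1/2}(\log N+\log r)\big)=O(L).
\end{equation}

\begin{proof}[Proof of Theorem \ref{t1}]
Fix a small $\eps>0$.

\emph{Upper bound.} An interval shorter than $1/n$ contains at most one normalized rank. So on $\{W\le1/(n\sqrt L)\}$,
$$
Z(u+S,v+T)-Z(u,v)\le\mathbb{I}\{S>0\}+\mathbb{I}\{T>0\}+2/\sqrt L .
$$
The negative of the left side obeys the same bound with $\{S<0\}$ and $\{T<0\}$. Hence $|J|\le m+2/\sqrt L$. Apply Proposition \ref{p1} with $x,y\in a\mathbb Z$, and then Proposition \ref{p2}. Since $\|g\|^2,\|\tilde g\|^2\le Nh$ and $rN=n$, it is likely that
\begin{equation}\label{up}
\sqrt n\,\Omega_n(h)\le m+o(1)+(\sqrt\gamma+2\eps)\sqrt{nhL}.
\end{equation}

\emph{Lower bound: the location.} Let $(u_0,v_0)$ be a central point, and let $I=\{i:|i/N-u_0|\le a/2\}$. Condition on values of the $U_i$ satisfying \eqref{dkw}. For $|j/N-u_0|\le2a$, the probabilities $C_1(U_{(k)},v_0)$ occurring in $\eta_j(v_0)$ equal $1/2+O(a)$. So $\eta_j(v_0)$ has standard deviation $\sigma_j=1-O(a^2)$. Couple these variables with $\sigma_j\zeta_j$ as in \eqref{sak}, where the $\zeta_j$ are independent standard normal.

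By a union bound, it is likely that all sums of $k$ consecutive $(1-\sigma_j)\zeta_j$ in this range are $O(a^2\sqrt{kL})$, for all $k$. Summation by parts and \eqref{abel} then give
\begin{equation}\label{coup}
|\cL_i(\eta(v_0),g)-\cL_i(\zeta,g)|\lesssim(\alpha_1+\beta_1)r^{-1/2}\log n+a^2L\|g\|
\end{equation}
for all $i\in I$ and all weights of range $Na$. Take $i$ and $g$ from Proposition \ref{p3}, with $P=Nah^{1-\tau}$. For this weight the right side of \eqref{coup} is $o(1)$.

We now move the location slightly, so that $C_n$ jumps there. Each $k$ with $|k/n-u_0|\le a$ satisfies $V_{[k]}\le v_0-2a$ with conditional probability at least $1/3$. It is therefore likely that every interval $(ri',r(i'+\lceil L^2\rceil)]$, $i'\in I$, contains such an index. Let $k^*$ be one for $i'=i$, and put $u=k^*/n-\iota/2$, where $\iota>0$ is arbitrarily small. Then $|u-u_0|\le a$ and $0\le\lfloor Nu\rfloor-i\le L^2$. By \eqref{mod2} and summation by parts, replacing $i$ by $\lfloor Nu\rfloor$ changes $\cL_i(\eta(v_0),g)$ by $O((\alpha_1+\beta_1)L^{3/2})=o(1)$. Thus
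$$
\cL_{\lfloor Nu\rfloor}(\eta(v_0),g)\ge(\sqrt\gamma-2\eps)\sqrt L .
$$
The same construction for $\tilde\eta(u_0)$ gives $v=l^*/n-\iota/2$ and a weight $\tilde g$.

By \eqref{dkw} for both coordinates, the observation with first rank $k^*$ has second rank below $nv$, and the observation with second rank $l^*$ has first rank below $nu$. Consequently,
\begin{equation}\label{jump}
n\{C_n(u+s,v+t)-C_n(u,v)\}=\mathbb{I}\{s>0\}+\mathbb{I}\{t>0\},\qquad s,t\in\{-\iota,\iota\}.
\end{equation}

\emph{Lower bound: the kernel.} Let $\lambda=(1-\eps)\sqrt{Nh}\le\sqrt L$. For $k\ge1$, give $S$ the masses $\lambda(\alpha_k-\alpha_{k+1})$ at $k/N$ and $\lambda(\beta_k-\beta_{k+1})$ at $-k/N$. Their total is $\lambda(\alpha_1+\beta_1)=o(1)$. Put the remaining mass at $\iota$ if $m=2$, and share it equally between $\pm\iota$ if $m=1$. For small $\iota$,
$$
\rho(S)\le(1-\eps)^2h+\iota\le h,\qquad|S|\le ah^{1-\tau}.
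$$
Define $T$ from $\tilde g$ in the same way, independently of $S$. The resulting triple belongs to $\cK_{m,\tau}(h)$, and the weights attached to it are $\lambda g$ and $\lambda\tilde g$. By \eqref{jump}, $J\ge m-o(1)-2n\iota$. Proposition \ref{p1} with $(x,y)=(u_0,v_0)$ shows that it is likely that
\begin{equation}\label{low}
\sqrt n\,\Omega_n(h)\ge m-o(1)+(1-\eps)(\sqrt\gamma-3\eps)\sqrt{nhL}.
\end{equation}
On the same event, taking $\lambda=0$ and $\iota\downarrow0$ gives $\sqrt n\,\Omega_n(h')\ge m$ for every $h'>0$. Only product kernels at points within $a$ of $(u_0,v_0)$ in each coordinate have been used.

\emph{Uniformity in $h$.} Consider the grid $h_j=(1+\eps)^{-j}$. Let $h_*$ be its smallest point with $nhL^2\ge1$, so that $nh_*\log(1/h_*)\to0$. At a grid point $h_j\ge h_*$, the bounds \eqref{up} and \eqref{low} fail with probability $O(j^{-2})$. With probability tending to one, they therefore hold at $h_*$ and at all grid points in $[h_*,(1+\eps)b_n]$.

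The function $\Omega_n$ is nondecreasing, and the denominator in \eqref{main} changes by a factor at most $1+\eps$ between neighbouring grid points. This deals with $h_*\le h\le b_n$. For $h<h_*$ we have $m\le\sqrt n\,\Omega_n(h)\le\sqrt n\,\Omega_n(h_*)\le m+o(1)$. Since $\eps$ is arbitrary, both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Write $h=h_n$. Choose $0<s^*<1-u_0$ such that $1/3\le C_1(\cdot,v_0)\le2/3$ on $[u_0,u_0+s^*]$. Let $d=\lfloor\eps/(2\sqrt h)\rfloor\le\sqrt n$ and $s_j=js^*/d$, and put $Z_j=Z(u_0+s_j,v_0)-Z(u_0+s_{j-1},v_0)$. Take $T=0$, and give $S$ the signed law
$$
\delta_0+\sqrt h\,\sum_{j=1}^d\operatorname{sign}(Z_j)\,(\delta_{s_j}-\delta_{s_{j-1}}).
$$
It has mass one, total variation at most $1+\eps$ and width at most $h$. Moreover $\Delta_n=\sqrt{h/n}\,\sum_j|Z_j|$.

Let $M_j$ be the increment of $M(\cdot,v_0)$ corresponding to $Z_j$. We have $\sum_k|\xi_k(\hat v_0)-\xi_k(v_0)|=O_\PP(\sqrt n)$, so \eqref{strip} gives $\sum_j|Z_j-M_j|=O_\PP(L^{1/4}\sqrt n)$. Given values of the $U_i$ satisfying \eqref{dkw}, the $M_j$ are independent, with second moments of order $n/d$ and fourth moments $O(n^2/d^2)$. H\"older's inequality gives $\EE|M_j|\gtrsim\sqrt{n/d}$. By Chebyshev's inequality, $\sum_j|M_j|\gtrsim\sqrt{nd}$ with probability tending to one. As $L^{1/4}=o(\sqrt d)$, we obtain $\Delta_n\gtrsim\sqrt{hd}\gtrsim h^{1/4}$.
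\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
In the stated range $nhL\to\infty$ uniformly. Conditioning on all observations but one gives $\EE C_n(i/n,j/n)=\EE\,C(U'_{(i)},V'_{(j)})$. Here the primes denote order statistics of $n-1$ observations, equal to $0$ at index $0$ and to $1$ at index $n$. They have means $i/n$ and $j/n$ and variances at most $1/n$. By $(A)$ and Taylor's formula, $\EE C_n=C+O(1/n)$ uniformly.

For $h\le1/2$, the interval defining the $a_j$ contains $[-1,0]$ or $[0,1]$. So $a_0a_2-a_1^2$ is bounded below, and the functions $w_{u,h}$, which have integral one, are uniformly bounded. The numerator in the theorem is therefore $|\Delta_n|+O(n^{-1/2})$, for a signed product kernel with $W\le h$. This kernel is a difference of bounded multiples of two kernels of widths at most $h$. By linearity Proposition \ref{p1} applies to it, with $J=O(1)$ and $x,y\in a\mathbb Z$. As $h\le a$, the pair $g$ depends only on the first margin.

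If $h\le u\le1-h$, then $w_{u,h}=w$, and $g$ is a weight of range $Nh\le L$ with $\|g\|^2\le\rho_wNh$. Proposition \ref{p2}, with $\tau$ small, shows that it is likely that
$$
\tfrac12\sqrt r\,|\cL_{\lfloor Nu\rfloor}(\eta(y),g)|\le\tfrac12(\sqrt2+\eps)\sqrt{\rho_wnhL}.
$$
For other $u$, the left side is at most a constant times the largest increment of $M(\cdot,y)$ over indices within $3nh+1$ of $0$ or of $n$. This is $O(1)$ if $nh\le1$. Otherwise it is likely to be $O(\sqrt{nh\log L})$, by \eqref{maxi}. So the displayed bound holds for all $u$, and the second coordinate is treated alike. These estimates hold simultaneously for all bandwidths in $[h/(1+\eps),h]$. Summing the exceptional probabilities over the grid $h_j$ gives the upper bound.

For the lower bound take $h=n^{-1/2}$, so that $Nh\sim L$. At the points $u=i/N$, $i\in I$, the weight is $\alpha_k=\beta_k=1-K(k/(Nh))$, and $\|g\|^2\sim\rho_wNh$. The right side of \eqref{coup} is $o(1)$. Among the normal variables $\cL_i(\zeta,g)$, $i\in I$, there are $e^{(1+o(1))L}$ independent ones. Their maximum is $(1+o_\PP(1))\sqrt{2L}\,\|g\|$. Choose $u$ to attain it, choose $v$ likewise, and apply Proposition \ref{p1} with $(x,y)=(u_0,v_0)$.
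\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Choose $\delta>0$ with $D\subset[4\delta,1-4\delta]^2$. Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $1$ on $[0,\delta/2]$ and to $0$ on $[\delta,1]$. Modify each coordinate $x$ of each $(U_i,V_i)$ independently, as follows. With probability $\chi(x)$, redraw it from the density proportional to $\chi$. With probability $\chi(1-x)$, redraw it from the reflected density. This preserves the uniform law.

The operation changes the distribution function $f$ of a finite measure into
$$
(1-\chi(u))f(u)+\int_0^u\chi'f-\frac{\int_0^u\chi}{\int_0^1\chi}\int_0^1\chi'f,\qquad u\le1/2,
$$
with the reflected formula for $u\ge1/2$. Only the values of $f$ on $[\delta/2,1-\delta/2]\cup\{1\}$ occur. Applying this in both variables shows that the new copula $C^*$ is twice continuously differentiable on $[0,1]^2$, and equals $C$ on $[\delta,1-\delta]^2$.

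With probability tending to one, the two empirical copulas agree on $[2\delta,1-2\delta]^2$. Both empirical copula processes are $O_\PP(1)$ in supremum norm, and $\bP(W>\delta)\le\sqrt{8h/\delta}$ by \eqref{tail} below. For $(u,v)\in D$, the two versions of $\Delta_n$ thus differ by $O_\PP(1)\sqrt h$, uniformly in $h$ and in the triple. Both assertions of Theorem \ref{t1}, applied to $C^*$, now give the result.
\end{proof}

\appendix

\section{Proofs of Lemma \ref{l1} and Proposition \ref{p1}}

\begin{proof}[Proof of Lemma \ref{l1}]
The Dvoretzky--Kiefer--Wolfowitz inequality gives \eqref{dkw}, for both coordinates. The two increments in \eqref{strip} differ by
$$
n\int_u^s\{C_1(U_{(\lceil nx\rceil)},\hat t)-C_1(x,t)\}\,dx+O(1),
$$
so \eqref{strip} follows from $(A)$ and \eqref{dkw}.

Now condition on the $U_i$. For an interval $[y_0,y_1]$ put
$$
\Xi_k=\sup_{y_0\le y\le y_1}\Big|\sum_{i<l\le i+k}\{\xi_l(y)-\xi_l(y_0)\}\Big|,
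$$
and let $\nu$ count the indices $l$ in this sum with $y_0<V_{[l]}\le y_1$. Symmetrization \cite[Lemma 2.3.6]{VW} replaces $\Xi_k$ by twice the maximal modulus of a simple random walk with $\nu$ steps. L\'evy's inequality then gives
\begin{equation}\label{sym}
\EE e^{\lambda\Xi_k}\le4\,\EE(\cosh2\lambda)^\nu,\qquad\lambda\ge0 .
\end{equation}

First take $[y_0,y_1]=[0,1]$. The right side of \eqref{sym} is at most $4e^{2\lambda^2k}$, and $(\Xi_k)$ is a submartingale. Doob's inequality gives \eqref{maxi}. Apply \eqref{maxi} to the windows $[jk,(j+2)k]$, where $k\le2n$ is a power of two and $0\le j\le n/k$, with $x^2=16\log(Ln/k)$. The exceptional probabilities sum to $O(L^{-2})$. Every subinterval of $[0,n]$ with length in $(k/2,k]$ lies in such a window. This proves \eqref{mod}.

Next let $y_1-y_0\le6a$, so that $\EE\nu\lesssim ak$ by $(A)$. For $\lambda\le\lambda_0=L^{1/4}/4$ we have $\cosh2\lambda-1\le2\lambda^2e^{2\lambda}\le2\lambda^2a^{-1/2}$. Hence the right side of \eqref{sym} is at most $4\exp(B\lambda^2k\sqrt a)$ for a constant $B$. Chernoff's bound with $\lambda=\min\{\lambda_0,(3L/(Bk\sqrt a))^{1/2}\}$ gives
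$$
\Xi_k\le6L/\lambda\lesssim L^{3/4}+a^{1/4}\sqrt{kL}
$$
outside an event of probability $4e^{-3L}$. Also $\Xi_k\le k$. There are $O(N^2)$ distinct sums to consider, and $O(1/a)$ intervals $[y_0,y_1]$ suffice to contain all pairs $y,y'$. A union bound proves \eqref{rect}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
We work on the events of Lemma \ref{l1}. The bounds on the widths give $\int_0^\infty\bP(W>s)^2ds\le8h$. By monotonicity and the Cauchy--Schwarz inequality,
\begin{equation}\label{tail}
\bP(W>s)\le\sqrt{8h/s},\qquad\bE\,\omega(W)\le\Big(8h\int_0^1\omega'(s)^2ds\Big)^{1/2}
\end{equation}
for every absolutely continuous $\omega$ with $\omega(0)=0$. In particular,
\begin{equation}\label{mom}
\begin{gathered}
\bE W\le\sqrt{8h},\qquad\bE\min(nW,L^{3/4})\le\sqrt{8nh}\,L^{3/8},\\
\bE[\sqrt W;\,W\ge s_0]\le\sqrt{8h\log(e/s_0)}\qquad(0<s_0<1).
\end{gathered}
\end{equation}
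The last bound uses $\omega(s)=\min(s/\sqrt{s_0},\sqrt s)$.

On $\{W>1/(n\sqrt L)\}$, split the increment of $Z$ into
$$
\Gamma=Z(u+S,v+T)-Z(u,v+T)\qquad\text{and}\qquad Z(u,v+T)-Z(u,v).
$$
We treat $\Gamma$; the other term is handled in the same way with the coordinates exchanged. Apply \eqref{strip} with $t=v+T$. The error $L^{1/4}\sqrt n\,|S|$ has integral $O(\sqrt{nh}\,L^{1/4})$.

On $\{W>a\}$, the rest of $\Gamma$ is $O(L^{1/8}\sqrt{nW})$ by \eqref{mod}. By \eqref{mom} with $s_0=a$, this event contributes $O(\sqrt{nh}\,L^{1/4})$.

On $\{1/(n\sqrt L)<W\le a\}$, let $i=\lfloor Nu\rfloor$, and let $\varsigma$ be $NS$ rounded towards zero. Replace the indices $\lfloor nu\rfloor$ and $\lfloor n(u+S)\rfloor$ by $ri$ and $r(i+\varsigma)$. Each moves by $O(r)$. If $r=1$, the error is $O(1)$, on an event of $\pi$-measure at most $\sqrt{8nh}\,L^{1/4}$. If $r>1$, the error is $O(\sqrt{rL})=O(\sqrt{nh})$ by \eqref{mod}. These bounds also cover the term $O(1)$ in \eqref{strip}.

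On the same event $|\hat t-y|\le3a$. So \eqref{rect} lets us replace $\hat t$ by $y$, with $k=r|\varsigma|\le nW\,\mathbb{I}\{W\ge1/N\}$. By \eqref{mom}, the integrated error is
$$
O(\sqrt{nh}\,L^{3/8}+a^{1/4}L\sqrt{nh})=O(\sqrt{nh}\,L^{3/8}).
$$
Since $\varsigma=0$ when $W\le1/(n\sqrt L)$, what remains is
$$
\bE[M(r(i+\varsigma),y)-M(ri,y);\ W\le a]=\tfrac12\sqrt r\,\cL_i(\eta(y),g).
$$
This proves the proposition.
\end{proof}

\section{Proofs of Propositions \ref{p2} and \ref{p3}}

For $\mathbf x\in\mathbb R^p$ let
$$
q(\mathbf x)=\sup\{\langle f,\mathbf x\rangle:\ f_1\ge\dots\ge f_p\ge0,\ |f|\le1\}.
$$
This is the length of the projection of $\mathbf x$ on the Weyl chamber of type $B_p$. For a standard normal vector $\zeta$, the law of $q(\zeta)^2$ is the mixture of the laws $\chi^2_k$, $0\le k\le p$, weighted by the conic intrinsic volumes of this cone \cite{MT}. Their generating polynomial is $\prod_{j\le p}(z+2j-1)/(2j)$; see \cite[Theorem 1.1]{GK} and the earlier sources given there. Hence, for fixed $\theta<1/2$ and $z=(1-2\theta)^{-1/2}$,
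\begin{equation}\label{mgf}
\EE e^{\theta q(\zeta)^2}=\prod_{j=1}^p\Big(1+\frac{z-1}{2j}\Big)=p^{(z-1)/2+o(1)},\qquad p\to\infty .
\end{equation}
The definition of $\gamma=\gamma(m\tau)$ is equivalent to
\begin{equation}\label{leg}
\max_{0<\theta<1/2}\{\theta\gamma-m\tau(z-1)/2\}=1 .
\end{equation}

The \emph{arms} of $\mathbf x$ at $i$ are the following $m$ sequences. For $m=2$ they are $x^1_k=x_{i+k}$ and $x^2_k=-x_{i+1-k}$. For $m=1$ the only arm is $x^1_k=(x_{i+k}-x_{i+1-k})/\sqrt2$. With $(f^1,f^2)=(\alpha,\beta)$ in the first case and $f^1=\sqrt2\,\alpha$ in the second,
$$
\cL_i(\mathbf x,g)=\sum_{e=1}^m\langle f^e,\mathbf x^e\rangle,\qquad\|g\|^2=\sum_{e=1}^m|f^e|^2 .
$$

Union bounds over the location of such cones are used in unimodal regression to obtain logarithmic rates \cite{Be,CL}. Our lower bound uses the multiscale second moment method for branching random walks, as presented by Kistler \cite{Ki}, and Frieze's device \cite{Fr} of completing a weak second moment bound by concentration.

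\begin{proof}[Proof of Proposition \ref{p2}]
Condition on the $U_i$, and fix $i$, $y$ and a sign. Let $\mathbf x^e$ be the arms of $\pm\eta(y)$ at $i$. Their entries are independent and satisfy \eqref{subg}. Let $\|g\|\le1$. We treat small and large indices separately, since the normal coupling is too coarse for the former.

Put $k_0=0$ and $k_{j+1}=k_j+1+\lfloor k_j/\sqrt L\rfloor$. Stop at the first $s$ with $k_s\ge L^2$. Then $s=O(\sqrt L\log L)$ and $k_s\le2L^2$. On each cell $(k_j,k_{j+1}]$, $j<s$, replace $f^e$ by its last value in that cell. This does not increase $|f^e|$, and it changes the linear form by
$$
\sum_e\sum_{j<s}\ \sum_{k_j<k<k_{j+1}}(f^e_k-f^e_{k+1})(x^e_{k_j+1}+\dots+x^e_k).
$$
Here $k-k_j\le k/\sqrt L$. On the event \eqref{mod2}, the change is therefore $O(L^{1/4}\sqrt{\log L})$, by \eqref{abel}.

Couple the $\xi_l(y)$ entering the $x_k^e$, $k>k_s$, with normal variables, independently of the other $\xi_l(y)$. This yields independent centred normal variables $\zeta_k^e$, $k>k_s$, of variance at most one. Since $f^e_{k_s+1}\le1/L$, summation by parts and \eqref{sak} show that substituting them for the $x^e_k$ costs $O(1)$, outside an event of probability $n^{-3}$.

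Let $\bar x^e_j$ be the sum of $\mathbf x^e$ over the $j$th cell, divided by the square root of its length. On the two events just used, the Cauchy--Schwarz inequality gives, for all $g$ at once,
$$
\pm\cL_i(\eta(y),g)\le\sqrt Q+o(\sqrt L),\qquad Q=\sum_{e=1}^m\Big\{\sum_{j<s}(\bar x_j^e)^2+q\big((\zeta_k^e)_{k_s<k\le P}\big)^2\Big\}.
$$
The terms of $Q$ are independent. Let $\theta$ attain the maximum in \eqref{leg}. Integrating \eqref{subg} against a centred normal $\lambda$ of variance $2\theta$ gives $\EE\exp(\theta(\bar x_j^e)^2)\le z$. Since $e^{\theta q^2}$ is convex, raising the variances of the $\zeta_k^e$ to one can only increase its mean. By \eqref{mgf} and $s=o(L)$,
$$
\EE e^{\theta Q}\le\exp\{(m\tau(z-1)/2+o(1))L\}.
$$
Thus $\PP(Q>(\gamma+\eps)L)\le\exp\{-(1+\theta\eps-o(1))L\}$. There are $O(N/a)=e^{(1+o(1))L}$ choices of $i$, $y$ and the sign, and $n\ge N$. A union bound completes the proof, as $\sqrt{\gamma+\eps}<\sqrt\gamma+\eps$.
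\end{proof}

\begin{proof}[Proof of Proposition \ref{p3}]
\emph{Levels.} Fix an integer $d$ with $4/\sqrt d<\eps$. Let $\ell=\lceil L^5\rceil$, let $R$ be the largest integer with $(1+\ell R)^d\le P$, and put $t_j=(1+\ell R)^j$. Then $\log R\sim\log t_1\sim\tau L/d$. For $1\le j\le d$, call $(t_{j-1},t_j]$ the $j$th level, and cut it into $R$ cells of length $\ell t_{j-1}$.

For each arm of $\zeta$ at $i$, the normalized sums over these cells form a standard normal vector in $\mathbb R^R$. Let $Q_{ij}$ be the sum of the $m$ resulting values of $q^2$. For fixed $i$, the $Q_{ij}$ are independent and identically distributed. By \eqref{mgf},
$$
\frac{\log\EE e^{\theta Q_{ij}}}{\log R}\longrightarrow\frac m2\{(1-2\theta)^{-1/2}-1\},\qquad\theta<1/2,
$$
and the expectation is infinite for $\theta\ge1/2$. The limit is smooth and steep, with derivative $m/2<\gamma/\tau$ at zero. The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} and \eqref{leg} give
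$$
p:=\PP\big(Q_{ij}\ge(\gamma/\tau)\log R\big)=R^{-1/\tau+o(1)}=e^{-(1+o(1))L/d}.
$$

\emph{Second moment.} Let $E_i$ be the event that $Q_{ij}\ge(\gamma/\tau)\log R$ for all $j\le d$, and let $\Sigma=\sum_{i\in I}\mathbb{I}_{E_i}$. Then $\EE\Sigma=|I|p^d=e^{o(L)}$. If $|i-i'|\ge2t_d$, the events $E_i$ and $E_{i'}$ are independent.

Suppose that $2t_j\le|i-i'|<2t_{j+1}$, where $0\le j<d$. The variables used by the first $j$ levels at $i'$ occupy positions in $(t_j,3t_{j+1}]$ on the arms at $i$. They can therefore meet only the levels $j+1$ and $j+2$ at $i$. Dropping those two conditions gives
$$
\PP(E_i\cap E_{i'})\le p^{d-2+j}.
$$
The bound with $j=0$ is also valid for $|i-i'|<2$. As $\tau\le1$, we have $t_{j+1}p^{j+1}\le e^{o(L)}$. Hence
$$
\EE\Sigma^2\le(\EE\Sigma)^2+\EE\Sigma\sum_{j=0}^{d-1}4t_{j+1}p^{j-2}\le p^{-3}e^{o(L)},
$$
and $\PP(\Sigma>0)\ge(\EE\Sigma)^2/\EE\Sigma^2\ge e^{-(3/d+o(1))L}$.

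\emph{Concentration.} Put $\Psi=\max_{i\in I}(\sum_jQ_{ij})^{1/2}$. This is the maximum of $\sum_e\langle f^e,\zeta^e\rangle$ over $i\in I$ and over nonnegative $f^e$ with $\sum_e|f^e|^2\le1$ that are supported on $(1,t_d]$, constant on cells, and nonincreasing within each level. In particular $\Psi$ is a $1$-Lipschitz function of $\zeta$, so $\PP(\pm(\Psi-\EE\Psi)\ge x)\le e^{-x^2/2}$ for $x\ge0$.

On $\{\Sigma>0\}$ we have $\Psi^2\ge(\gamma-o(1))L$. The upper tail bound therefore forces
$$
\EE\Psi\ge(\sqrt\gamma-\sqrt{6/d}-o(1))\sqrt L .
$$
By the lower tail bound, it is likely that $\Psi\ge(\sqrt\gamma-3/\sqrt d)\sqrt L$.

\emph{Monotonicity.} Take $i$ and $f^e$ attaining $\Psi$. Let $c_j^e$ be the value of $f^e$ on the first cell of level $j$, so that $c_j^e\le(\ell t_{j-1})^{-1/2}$. The sequence
$$
f^e+\sum_{j=1}^dc_j^e\,\mathbb{I}_{[1,t_{j-1}]}
$$
is a sum of $d$ nonnegative nonincreasing sequences, one for each level. Its first entry and the norm of the added part are both at most $d/\sqrt\ell\le L^{-2}$.

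It is likely that $|\zeta_1^e+\dots+\zeta^e_{t_{j-1}}|\le2\sqrt{t_{j-1}L}$ for all locations in $I$, all arms and all $j\le d$. The added parts then change the linear form by at most $2md\sqrt{L/\ell}=o(1)$. Dividing the new sequences by $1+md/\sqrt\ell$ gives the required weight.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BSL} D. Ba, C. T. Seck and G. S. Lo, Asymptotic confidence bands for copulas based on the local linear kernel estimator, arXiv:1510.00071 (2015).
\bibitem{Be} P. C. Bellec, Sharp oracle inequalities for least squares estimators in shape restricted regression, \emph{Ann. Statist.} 46 (2018), 745--780.
\bibitem{Bh} P. K. Bhattacharya, Convergence of sample paths of normalized sums of induced order statistics, \emph{Ann. Statist.} 2 (1974), 1034--1039.
\bibitem{CL} S. Chatterjee and J. Lafferty, Adaptive risk bounds in unimodal regression, \emph{Bernoulli} 25 (2019), 1--25.
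\bibitem{CH} S. X. Chen and T.-M. Huang, Nonparametric estimation of copula functions for dependence modelling, \emph{Canad. J. Statist.} 35 (2007), 265--282.
\bibitem{De} P. Deheuvels, La fonction de d\'ependance empirique et ses propri\'et\'es, \emph{Acad. Roy. Belg. Bull. Cl. Sci.} (5) 65 (1979), 274--292.
\bibitem{DM} P. Deheuvels and D. M. Mason, General asymptotic confidence bands based on kernel-type function estimators, \emph{Stat. Inference Stoch. Process.} 7 (2004), 225--277.
\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.
\bibitem{EM} U. Einmahl and D. M. Mason, Uniform in bandwidth consistency of kernel-type function estimators, \emph{Ann. Statist.} 33 (2005), 1380--1403.
\bibitem{Fr} A. M. Frieze, On the independence number of random graphs, \emph{Discrete Math.} 81 (1990), 171--175.
\bibitem{GK} T. Godland and Z. Kabluchko, Conic intrinsic volumes of Weyl chambers, arXiv:2005.06205 (2020).
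\bibitem{Ki} N. Kistler, Derrida's random energy models, in \emph{Correlated Random Systems: Five Different Methods}, Lecture Notes in Math. 2143, Springer, 2015.
\bibitem{Ko} I. Kojadinovic, On Stute's representation for a class of smooth, possibly data-adaptive empirical copula processes, arXiv:2204.11240 (2022).
\bibitem{KY} I. Kojadinovic and B. Yi, A class of smooth, possibly data-adaptive nonparametric copula estimators containing the empirical beta copula, arXiv:2106.10726 (2021).
\bibitem{Ma} D. M. Mason, A uniform functional law of the logarithm for the local empirical process, \emph{Ann. Probab.} 32 (2004), 1391--1418.
\bibitem{MSW} D. M. Mason, G. R. Shorack and J. A. Wellner, Strong limit theorems for oscillation moduli of the uniform empirical process, \emph{Z. Wahrsch. Verw. Gebiete} 65 (1983), 83--97.
\bibitem{MT} M. B. McCoy and J. A. Tropp, From Steiner formulas for cones to concentration of intrinsic volumes, \emph{Discrete Comput. Geom.} 51 (2014), 926--963.
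\bibitem{Sa} A. I. Sakhanenko, Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed, \emph{Trudy Inst. Mat. (Novosibirsk)} 3 (1984), 4--49.
\bibitem{Se} J. Segers, Asymptotics of empirical copula processes under non-restrictive smoothness assumptions, \emph{Bernoulli} 18 (2012), 764--782.
\bibitem{SST} J. Segers, M. Sibuya and H. Tsukahara, The empirical beta copula, \emph{J. Multivariate Anal.} 155 (2017), 35--51.
\bibitem{St} W. Stute, The oscillation behavior of empirical processes, \emph{Ann. Probab.} 10 (1982), 86--107.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.
\bibitem{Va} D. Varron, A limited in bandwidth uniformity for the functional limit law of the increments of the empirical process, \emph{Electron. J. Stat.} 2 (2008), 1043--1064.
\end{thebibliography}

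\end{document}
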